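\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of convergence in moments\\ for quantum U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be the $U$-statistic of a fixed symmetric selfadjoint kernel, for $n$
independent $d$-dimensional quantum systems in the same faithful state.
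Gu\c{t}\u{a} and Butucea proved that, once centred and rescaled, $U_n$ converges
in moments to a combination of symmetrically ordered Hermite polynomials in
canonical variables. This theorem is derived here from the limit
$(1+q/n)^n\to e^q$, by comparing the coefficients of two generating functions.
The proof uses neither the Quantum Central Limit Theorem, nor an expansion over
partitions, nor the orthogonality of the limit polynomials. It also gives an
error $O(n^{-1/2})$ for each fixed moment, and convergence in distribution when
the first non-zero Hoeffding component of the centred kernel has order one or
two.
\end{abstract}

\section{Introduction}

Given an i.i.d.\ sample $X_1,\dots,X_n$ and a symmetric function $h$ of $r$
variables, the average
$$
U_n(h)=\binom{n}{r}^{-1}\sum_{j_1<\dots<j_r}h(X_{j_1},\dots,X_{j_r})
$$
is called a $U$-statistic. For square integrable $h$, its fluctuations are
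asymptotically normal in the non-degenerate case \cite{Hoeffding}, and in
general they are described by Hermite polynomials in Gaussian variables
\cite{RV,DM}.

Gu\c{t}\u{a} and Butucea \cite{GB} carried this theory over to $n$ quantum
systems in a product state $\rho^{\otimes n}$, where $\rho$ is a faithful state
on $M(\mathbb{C}^d)$. The function $h$ becomes a permutation invariant
selfadjoint operator $K$ on $(\mathbb{C}^d)^{\otimes r}$, and $U_n$ is the
average of its copies on all groups of $r$ systems. Let $\theta$ be the mean of
$K$, and let $c$ be the order of the first non-zero Hoeffding component of
$K-\theta$. Their main result \cite[Theorem 6.7]{GB} states that
$n^{c/2}(U_n-\theta)$ converges in moments to an explicit polynomial of degree
$c$ in the canonical variables of a CCR algebra in a Gaussian state.

The proof in \cite{GB} has three stages. An iterated expansion over set
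partitions expresses $U_n$ through fluctuation observables and empirical
averages. The Quantum Central Limit Theorem \cite{GvW,Petz} then produces a limit
polynomial, of which only the top degree part is explicit. The remaining terms
are identified through an orthogonality theorem for thermal states, which is
proved with Wigner functions and applied after splitting the CCR algebra into
oscillators. We know of no other proof of the full statement. The recent paper
\cite{DWC} on quantum $U$-statistics is concerned with their uniqueness,
efficiency and concentration.

In this note the three stages are replaced by one computation. For a centred
observable $A$ with canonical variable $\G(A)$, the tensor power
$(\one+A/\sqrt n)^{\otimes n}$ generates the rescaled $U$-statistics, and the
exponential $\exp(\G(A)-\Tr(\rho A^2)/2)$ generates the symmetrically ordered
Hermite polynomials. For $p$ such observables $A_1,\dots,A_p$, the product of the
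tensor powers and the product of the exponentials have expectations
$$
\Big(1+\frac1n\sum_{a<b}\Tr(\rho A_aA_b)+O(n^{-3/2})\Big)^n
\qquad\text{and}\qquad
\exp\Big(\sum_{a<b}\Tr(\rho A_aA_b)\Big)
$$
respectively. The first converges to the second, and the theorem follows by
comparing coefficients.

The ingredients are old. The product generating function is a classical tool for
symmetric statistics, used in particular by Dynkin and Mandelbaum \cite{DM},
whose argument is the closest commutative relative of ours; see also \cite{MS}
for elementary symmetric polynomials. Similar products appear in quantum
probability as the exponential vectors of toy Fock space \cite{Meyer,AP}. The
normalised exponential is the Wick exponential of Gaussian analysis
\cite{Janson}. Reduction to the $n$-th power of a one-system expectation is the
usual route to quantum central limit theorems for characteristic functions
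\cite{CH,Petz}. What we add is the observation that together these devices give
the whole theorem of \cite{GB}, including the form of the limit.

Section \ref{sec.classical} recalls the classical generating function, and
section \ref{sec.gaussian} treats its counterpart in the CCR algebra. Section
\ref{sec.hoeffding} describes the Hoeffding components which enter the statement.
The main result, Theorem \ref{th.main}, is proved in section \ref{sec.main}
without using any result of \cite{GB}. Convergence in distribution for $c\le2$ is
deduced in section \ref{sec.distribution}.

\section{Classical U-statistics}\label{sec.classical}

Throughout, $H_l$ denotes the monic Hermite polynomial defined by
\begin{equation}\label{eq.hermite}
e^{tx-t^2/2}=\sum_{l\ge0}\frac{t^l}{l!}H_l(x).
\end{equation}
As motivation, we recall why these polynomials occur classically. Let $f$ be
bounded, with $\mathbb{E}f(X_1)=0$ and $\mathbb{E}f(X_1)^2=1$. Then
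$$
\prod_{j=1}^n\Big(1+\frac{t f(X_j)}{\sqrt n}\Big)
=\sum_{l=0}^n t^l\,n^{-l/2}\binom nl U_n(f^{\otimes l}).
$$
On taking logarithms, the Central Limit Theorem and the Law of Large Numbers show
that for fixed real $t$ the left side converges in law to $e^{tZ-t^2/2}$, with
$Z$ standard normal. This points to $H_l(Z)$ as the limit of
$n^{l/2}U_n(f^{\otimes l})$.

Non-commuting observables have no joint law. We shall therefore multiply several
generating functions and take the expectation \emph{before} passing to the limit,
so that only scalars remain.

\section{Gaussian states and Hermite polynomials}\label{sec.gaussian}

In this section we describe the limit objects and compute their mixed moments.
Fix a strictly positive density matrix $\rho\in M(\mathbb{C}^d)$. Let
$L^2_0(\rho)$ be the real space of selfadjoint matrices with $\Tr(\rho A)=0$,
with inner product $(A,B)_\rho=\operatorname{Re}\Tr(\rho AB)$, and let
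$F_1,\dots,F_D$ be an orthonormal basis, where $D=d^2-1$.

\begin{definition}
The algebra of canonical commutation relations (CCR) over $L^2_0(\rho)$ is
generated by $\one$ and selfadjoint variables $\G(A)$, which are real linear in
$A\in L^2_0(\rho)$ and satisfy
\begin{equation}\label{eq.ccr}
[\G(A),\G(B)]=\Tr(\rho[A,B])\,\one .
\end{equation}
Its Gaussian (quasifree) state $\varphi$ is the state in which each $\G(A)$ has
the moments of $N(0,\Tr(\rho A^2))$, see \cite{Petz}.
\end{definition}

\begin{definition}
The symmetric ordering $\mathcal{S}$ is the linear map from polynomials in
commuting variables $\bx=(x_1,\dots,x_D)$ to the CCR algebra which sends
$x_{i_1}\cdots x_{i_l}$ to the average of $\G(F_{i_1})\cdots\G(F_{i_l})$ over all
orders of the factors. For a multi-index $\bm=(m_1,\dots,m_D)$ we put
$$
H_{\bm}:=\mathcal{S}\Big[\prod_i H_{m_i}(x_i)\Big],
\qquad\text{also written}\qquad
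\mathcal{S}\Big[\prod_i H_{m_i}(\G(F_i))\Big].
$$
\end{definition}

From now on all generating functions are \emph{formal} power series in commuting
indeterminates $\bt=(t_1,\dots,t_D)$, or in several such tuples. Linear maps act
on them coefficient by coefficient. We write $|\bm|=\sum m_i$,
$\bm!=\prod m_i!$, $\bt^{\bm}=\prod t_i^{m_i}$, and
$$
F(\bt):=\sum_i t_iF_i,\qquad
\G(\bt):=\sum_i t_i\G(F_i),\qquad
C(\bs,\bt):=\Tr\big(\rho F(\bs)F(\bt)\big).
$$

\begin{lemma}\label{lemma.gauss}
The series $E(\bt):=\exp\big(\G(\bt)-\frac12C(\bt,\bt)\big)$ satisfies
\begin{equation}\label{eq.E}
E(\bt)=\sum_{\bm}\frac{\bt^{\bm}}{\bm!}H_{\bm}
\end{equation}
and, for every $p\ge1$,
\begin{equation}\label{eq.gauss}
\varphi\big(E(\bt_1)\cdots E(\bt_p)\big)=e^{q},
\qquad q:=\sum_{1\le a<b\le p}C(\bt_a,\bt_b).
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal{S}[(\bt\cdot\bx)^l]=\G(\bt)^l$, the series $E(\bt)$ is the image
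of $\exp(\bt\cdot\bx-\frac12C(\bt,\bt))$ under $\mathcal{S}$. As
$C(\bt,\bt)=\sum t_i^2$, formula \eqref{eq.E} follows from \eqref{eq.hermite}.

By \eqref{eq.ccr}, the commutator of $X=\G(\bs)$ and $Y=\G(\bt)$ is the scalar
$z=C(\bs,\bt)-C(\bt,\bs)$, so the Weyl relation $e^Xe^Y=e^{X+Y+z/2}$ holds.
(Indeed $e^{uX}Y=(Y+uz)e^{uX}$, hence both $e^{uX}e^{uY}$ and
$e^{u(X+Y)+u^2z/2}$ solve $f'(u)=(X+Y+uz)f(u)$, $f(0)=\one$, which has a unique
power series solution.) In terms of $E$ the relation reads
$$
E(\bs)E(\bt)=e^{C(\bs,\bt)}E(\bs+\bt).
$$
Thus $E(\bt_1)\cdots E(\bt_p)=e^qE(\bt_1+\dots+\bt_p)$. Finally, the definition
of $\varphi$ says that $\varphi(e^{\G(\bt)})=e^{C(\bt,\bt)/2}$, that is,
$\varphi(E(\bt))=1$.
\end{proof}

\section{The Hoeffding decomposition}\label{sec.hoeffding}

A \emph{symmetric kernel} of order $r$ is a selfadjoint operator $K$ on
$(\mathbb{C}^d)^{\otimes r}$ which is invariant under permutations of the
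factors. For a set $\beta$ of $r$ positions in a larger tensor product,
$K^{(\beta)}$ denotes $K$ acting at those positions.

Put $F_0:=\one$. The tensors $F_{i_1}\otimes\dots\otimes F_{i_r}$ with
$0\le i_j\le D$ form a real basis of the selfadjoint operators. Call
$\{j:i_j\ne0\}$ the \emph{support} of such a tensor, and group the terms in the
expansion of $K$ according to their support. By symmetry this gives
\begin{equation}\label{eq.hoeffding}
K=\sum_{\alpha\subset\{1,\dots,r\}}K_{|\alpha|}^{(\alpha)},
\qquad
K_l=\sum_{|\bm|=l}k_{\bm}F_{\bm},
\end{equation}
with real coefficients $k_{\bm}$. Here $F_{\bm}$, for $|\bm|=l$, is the average
of the $l!/\bm!$ tensors $F_{i_1}\otimes\dots\otimes F_{i_l}$ in which each index
$i\ge1$ occurs $m_i$ times. Taking expectations shows that $K_0$ is the mean
$\theta:=\Tr(\rho^{\otimes r}K)$. We call $K_l$ the \emph{Hoeffding component} of
order $l$.

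\begin{remark}
These are the components used in \cite{GB}. There, $K_l$ is the orthogonal
projection of $K$ onto the operators which act on $\{1,\dots,l\}$ and have zero
conditional expectation given any set $\beta$ with $|\beta|<l$. This conditional
expectation applies $A\mapsto\Tr(\rho A)\one$ at each position outside $\beta$,
so it fixes the basis tensors supported in $\beta$ and annihilates the others.
The space in question is therefore spanned by the tensors with support exactly
$\{1,\dots,l\}$. Tensors with different supports are orthogonal, because the
expectation of their product contains a factor $\Tr(\rho F_i)=0$. Hence the two
definitions agree.
\end{remark}

\section{Quantum U-statistics}\label{sec.main}

We now compute the finite $n$ analogues of \eqref{eq.E} and \eqref{eq.gauss}, and
deduce the convergence theorem.

\begin{definition}
For a symmetric kernel $K$ of order $r\le n$, the $U$-statistic is
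$$
U_n(K):=\binom nr^{-1}\sum_{\beta\subset\{1,\dots,n\},\ |\beta|=r}K^{(\beta)}.
$$
For $|\bm|=l\le n$ we put $W_{n,\bm}:=n^{-l/2}\,l!\binom nl\,U_n(F_{\bm})$.
\end{definition}

\begin{lemma}\label{lemma.joint}
For any fixed multi-indices $\bm_1,\dots,\bm_p$, as $n\to\infty$,
$$
\Tr\big(\rho^{\otimes n}\,W_{n,\bm_1}\cdots W_{n,\bm_p}\big)
=\varphi\big(H_{\bm_1}\cdots H_{\bm_p}\big)+O(n^{-1/2}).
$$
\end{lemma}

\begin{proof}
Since $F(\bt)^{\otimes l}=\sum_{|\bm|=l}\frac{l!}{\bm!}\bt^{\bm}F_{\bm}$, we have
\begin{equation}\label{eq.En}
E_n(\bt):=\Big(\one+\frac{F(\bt)}{\sqrt n}\Big)^{\otimes n}
=\sum_{l=0}^n n^{-l/2}\sum_{|\beta|=l}\big(F(\bt)^{\otimes l}\big)^{(\beta)}
=\sum_{|\bm|\le n}\frac{\bt^{\bm}}{\bm!}W_{n,\bm}.
\end{equation}
Tensor powers multiply factor by factor, so
\begin{equation}\label{eq.key}
\Tr\big(\rho^{\otimes n}E_n(\bt_1)\cdots E_n(\bt_p)\big)
=\Big[\Tr\Big(\rho\prod_{a=1}^p\Big(\one+\frac{F(\bt_a)}{\sqrt n}\Big)\Big)\Big]^n
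=:\Big(1+\frac{q_n}{n}\Big)^n,
\end{equation}
the product being taken in increasing order of $a$. Multiply it out. The terms
with one factor $F$ have expectation zero, those with two contribute $q/n$, and
those with more carry at least $n^{-3/2}$. Hence $q_n$ is a polynomial without
constant term, and $q_n=q+O(n^{-1/2})$ in each coefficient. It follows that
$$
\Big(1+\frac{q_n}{n}\Big)^n=\sum_{k\ge0}\binom nk\frac{q_n^k}{n^k}
=e^q+O(n^{-1/2})
$$
in each coefficient, because a monomial of degree $N$ occurs only in the terms
with $k\le N$, and $\binom nk n^{-k}=1/k!+O(n^{-1})$.

Now take the coefficient of $\prod_a\bt_a^{\bm_a}/\bm_a!$ on both sides. On the
left it is $\Tr(\rho^{\otimes n}W_{n,\bm_1}\cdots W_{n,\bm_p})$, by \eqref{eq.En}
and \eqref{eq.key}. In $e^q$ it is $\varphi(H_{\bm_1}\cdots H_{\bm_p})$, by Lemma
\ref{lemma.gauss}.
\end{proof}

\begin{theorem}[convergence in moments]\label{th.main}
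Let $\rho$ be a faithful state on $M(\mathbb{C}^d)$ and let $F_1,\dots,F_D$ be an
orthonormal basis of $L^2_0(\rho)$. Let $K$ be a symmetric kernel of order $r$
with mean $\theta$, whose components \eqref{eq.hoeffding} satisfy
$K_1=\dots=K_{c-1}=0\ne K_c$ for some $1\le c\le r$. Put
\begin{equation}\label{eq.U}
U:=\binom rc\sum_{|\bm|=c}k_{\bm}\,
\mathcal{S}\Big[\prod_iH_{m_i}(\G(F_i))\Big].
\end{equation}
Then for each $p\in\mathbb{N}$, as $n\to\infty$,
$$
\Tr\Big(\rho^{\otimes n}\big(n^{c/2}(U_n(K)-\theta)\big)^p\Big)
=\varphi(U^p)+O(n^{-1/2}),
$$
with a constant depending on $\rho$, $K$ and $p$.
\end{theorem}

\begin{remark}[conventions]
Apart from the error bound, this is Theorem 6.7 of \cite{GB}. Formula
\eqref{eq.U} requires an orthonormal basis and monic Hermite polynomials, which
is the normalisation implicit in \cite[Corollary 4.6]{GB}. Other bases, such as
the explicit oscillator basis of that paper, are covered by Remark
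\ref{rem.general}. Also, the commutator printed in \cite[Section 4]{GB} has the
sign opposite to \eqref{eq.ccr}. Changing this sign amounts to reversing the
order of multiplication, which affects neither symmetrically ordered polynomials
nor their powers. So $\varphi(U^p)$ is the same in both conventions.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th.main}]
Averaging any one copy of a symmetric kernel over all permutations of the $n$
systems gives its $U$-statistic. Applied to \eqref{eq.hoeffding}, this yields
$U_n(K)=\sum_{l=0}^r\binom rl U_n(K_l)$. Therefore
$$
n^{c/2}(U_n(K)-\theta)
=\sum_{l=c}^r a_{n,l}\binom rl\sum_{|\bm|=l}k_{\bm}W_{n,\bm},
$$
where
$$
a_{n,l}:=\frac{n^{(c+l)/2}}{n(n-1)\cdots(n-l+1)}=\delta_{l,c}+O(n^{-1/2}).
$$
The number of terms in this sum does not depend on $n$. Raise it to the power $p$
and apply Lemma \ref{lemma.joint} to each product. Up to $O(n^{-1/2})$, the
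result is the $p$-th moment of $\binom rc\sum_{|\bm|=c}k_{\bm}H_{\bm}=U$.
\end{proof}

\begin{remark}\label{rem.general}
Faithfulness and orthonormality entered the proof only through the identity
$C(\bt,\bt)=\sum t_i^2$ in Lemma \ref{lemma.gauss}. For any density matrix,
including a pure one, and any basis $F_1,\dots,F_D$ of the centred selfadjoint
matrices, define polynomials $h_{\bm}$ by
$\exp(\bt\cdot\bx-\frac12C(\bt,\bt))=\sum_{\bm}h_{\bm}(\bx)\bt^{\bm}/\bm!$. The
theorem then holds, by the same proof, with $\mathcal{S}[h_{\bm}]$ in place of
$H_{\bm}$.
\end{remark}

\begin{remark}
Two inputs of the original proof are consequences here. The case
$|\bm_1|=\dots=|\bm_p|=1$ of Lemma \ref{lemma.joint} is the Quantum Central Limit
Theorem for moments. Moreover, every monomial of $e^{C(\bs,\bt)}$ has the same
degree in $\bs$ as in $\bt$, so \eqref{eq.gauss} with $p=2$ gives the
orthogonality relation $\varphi(H_{\bm}H_{\bm'})=0$ for $|\bm|\ne|\bm'|$.
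\end{remark}

\section{Kernels with degree of degeneracy one or two}\label{sec.distribution}

In \cite[Section 7]{GB}, convergence in distribution is obtained for $c=1$ and
for $r=c=2$. Formula \eqref{eq.gauss} handles $c\le2$ for every $r$. We use the
method of moments in the following form \cite[Section 30]{Billingsley}. Suppose
that for each $p$ the $p$-th moments of a sequence of laws on $\mathbb{R}$
converge to $\mu_p$, and that $\sum_p|\mu_p|u^p/p!<\infty$ for some $u>0$. Then
exactly one law has the moments $\mu_p$, and the sequence converges weakly to it.

\begin{corollary}
Under the assumptions of Theorem \ref{th.main}, let $c\le2$. Then the
distribution of $n^{c/2}(U_n(K)-\theta)$ in the state $\rho^{\otimes n}$
converges weakly to the unique law with moments $\varphi(U^p)$. For $c=1$ this
law is $N(0,r^2\Tr(\rho K_1^2))$.
\end{corollary}

\begin{proof}
Let $T$ be the sum of all the indeterminates in $\bt_1,\dots,\bt_p$, and let $Z$
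be standard normal. By the Cauchy--Schwarz inequality $|\Tr(\rho F_iF_j)|\le1$,
so the coefficients of $q$ are bounded in modulus by those of $T^2/2$. Hence the
coefficients of $e^q$ are bounded by those of $e^{T^2/2}=\mathbb{E}\,e^{TZ}$. By
Lemma \ref{lemma.gauss} this means that
$$
|\varphi(H_{\bm_1}\cdots H_{\bm_p})|\le\mathbb{E}\,Z^{|\bm_1|+\dots+|\bm_p|}.
$$
With $M=\binom rc\sum_{|\bm|=c}|k_{\bm}|$ we obtain
$\sum_p|\varphi(U^p)|u^p/p!\le\mathbb{E}\exp(uM|Z|^c)$, which is finite for small
$u>0$ since $c\le2$. For $c=1$ we have $U=r\,\G(K_1)$.
\end{proof}

\begin{ex}
We check the formulas on a qubit example from \cite{GB}. Let
$\rho=\frac12(\one+v\sigma_z)$ with $|v|<1$, and take $F_1=\sigma_x$,
$F_2=\sigma_y$ and $K=\frac12(\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x)$.
Then $K=F_{(1,1,0)}$, $U=H_{(1,1,0)}$ and
$$
C(\bs,\bt)=\bs\cdot\bt+iv(s_1t_2-s_2t_1).
$$
The moment $\varphi(U^2)$ is the coefficient of $s_1s_2t_1t_2$ in
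$e^{C(\bs,\bt)}$, namely $1+v^2$. The term $v^2$ comes from the commutator. On
the other hand $K^2=\frac12(\one+\sigma_z\otimes\sigma_z)$ and distinct copies of
$K$ are orthogonal, so the second moment of $nU_n(K)$ is exactly
$(1+v^2)\,n/(n-1)$.
\end{ex}

\section{Conclusions and outlook}

Copies of a kernel on overlapping groups of systems need not commute, but their
generating functions are tensor powers, and a product of tensor powers is again a
tensor power. All the mixed moments are thus contained in the one-system formula
\eqref{eq.key}, and only the covariance $\Tr(\rho AB)$ survives in the limit.

For $c\ge3$ the limit moments need not determine a law. The argument therefore
does not settle the question, raised in \cite{GB}, of convergence in distribution
for general kernels.

\end{document}
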